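# Finite-Sample Learning Dynamics of Transformers in Inductive Reasoning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Musat, Pimentel, Zucchet and Hofmann showed that population gradient descent on inductive tasks preserves a low-dimensional manifold of interpretable circuits. We ask what becomes of this manifold when a Transformer is trained repeatedly on a finite set of sequences. With $m$ sequences, embedding dimension $d$ and $m/d$ fixed, the weights leave the manifold, but the dynamics remain finite-dimensional. For every depth, number of heads and block-list task over rare tokens, we prove that training converges as $d\to\infty$ to an ordinary differential equation that gives both the training and the test loss. It couples the circuit coordinates to one memory variable per input pattern. We then solve this equation asymptotically for associative recall with two jointly trained layers and context length $N$. There is a sharp critical dataset size $m_c=c\,dN^{3/2}/\log N$, with $c$ explicit. Above it, the induction head emerges at the same time as with infinite data. Below it, the model fits the training set, stays at chance on new sequences, and then generalizes abruptly, after a delay exponential in $d/m$. A single pass over the same data has no such delay.

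## 1 Introduction

The *Invariant Manifold of Inductive Reasoning* (IMIR) of Musat et al. [1] is a subspace of Transformer weights whose coordinates are elementary operations, such as attending to the previous position or matching a token. Population gradients are tangent to it, so circuit formation can be studied in a few variables. The argument relies on a symmetry of the data distribution that a finite training set lacks. Moreover, a model on the IMIR treats relabeled sequences alike, so it cannot memorize particular ones. This raises a natural question: **what replaces the IMIR when the training set is finite?**

Earlier work leaves three parts of this question open.

① **Reused data.** Existing analyses of induction heads rely on population gradients [2, 3, 4, 5], and the recent high-dimensional theory of attention-indexed models treats online SGD [6]. High-dimensional limits with reused data usually involve integro-differential equations with two-time kernels [7].

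② **The amount of data a circuit needs.** Nguyen and Reddy [8] explain a data-diversity threshold for in-context learning as a race between memorization and generalization. Their one-layer theory postulates that the two mechanisms are separate and measures the memorization rate empirically. Gibson et al. [9] give evidence for the same race in two-layer models.

③ **Delayed generalization.** Grokking [10] has been linked to a critical dataset size [11] and analyzed for modular addition [12]. We know of no earlier proof that an induction head groks, and no formula for its delay.

Our main tool is a **finite-sample extension of the IMIR** (Section 3, addressing ①). It separates circuits from memorization at every depth, as a theorem about the full weight matrices. In Section 4 we use it to compute the critical dataset size of the induction head (addressing ②) and the delay below that size (addressing ③). The closest result for this task [2] gives the order of the emergence time with infinite data, squared loss and three trainable scalars. We train every key–query and output weight jointly, from random initialization, with cross-entropy loss on finite data.

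## 2 Inductive Tasks with a Finite Training Set

We use the setting of [1] in its all-rare regime, where no token has a fixed association. The essential change is that the training sequences are drawn once and then reused.

### 2.1 Patterns and Embeddings

A **pattern** $p$ is a list of at most $n$ blocks, each with at most $k$ tokens from $\{1,\dots,V\}$, together with a target token. A block-list task is any distribution on this finite set. We write $\mathbb E_p$ for the average over it.

Each sequence consists of a pattern and an independent **frame** $X\in\mathbb R^{2d\times(V+nk)}$ that holds its embeddings.

**Tokens.** The first $V$ columns are independent $\mathcal N(0,I_d/d)$ vectors in the first $d$ coordinates. Each sequence thus has its own token embeddings, as in lexinvariant models [1, 13].

**Positions.** The column for position $i$ of block $b$ lies in the last $d$ coordinates and equals
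$$\sqrt{2/d}\,\big(\cos(\omega_ji+\phi_{jb}),\ \sin(\omega_ji+\phi_{jb})\big)_{j\le d/2}.$$
The offsets $\phi_{jb}$ are independent and uniform on $[0,2\pi)$. We assume that $2k$ divides $d$ and that the frequencies $2\pi l/k$, $0\le l<k$, occur equally often.

### 2.2 Transformer Architecture

The model has $L$ causal attention layers with $H$ heads each. As in [1], key and query matrices are merged, and fixed value maps write into orthogonal subspaces. Equivalently, each head appends its output to the residual stream.

Let $\xi_j\in\mathbb R^{V+nk}$ be the sum of the standard basis vectors of the $j$-th token and of its position. The input at $j$ is $X\xi_j$. A head with matrix $W^{(\ell,h)}$ computes scores $h_i^\top W^{(\ell,h)}h_j$ for $j\le i$, turns them into softmax weights $A_{ij}$, and appends $\sum_jA_{ij}h_j$ to $h_i$. If the sequence has length $N$, the logit of token $x$ is $(Xe_x)^\top\bar Wh_N$.

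Let $W$ collect all the $W^{(\ell,h)}$ and $\bar W$, cut into $2d\times2d$ blocks. Matrix operations on $W$ act blockwise, and norms of matrices are Frobenius norms. Every slot of the residual stream is $X$ times a convex combination of the $\xi_j$. The cross-entropy loss therefore has the form
$$\ell_p(X^\top WX),\qquad \ell_p\ge0,\qquad |\ell_p(U)-\log V|\le C\|U\|, \tag{1}$$
where $\ell_p$ is smooth and does not depend on $d$.

### 2.3 The Manifold and the Training Procedure

Let $I^{(t)}$ and $I^{(p)}$ be the projections onto token and position coordinates, and let $M$ be the rotation that moves each position back by one. The matrices
$$(B_a)=(I^{(t)},I^{(p)},M,\dots,M^{k-1})$$
are orthogonal and have squared norm $d$. In the all-rare regime, the IMIR consists of the weights $B\theta=\sum_a\theta_aB_a$, with $k+1$ coordinates per block. Positional coordinates of output blocks have no effect. The projection of any $W$ onto the IMIR has coordinates $\theta(W)_a=\langle W,B_a\rangle/d$.

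Put $J_a=\mathbb E[X^\top B_aX]$. This is the identity on token indices for $I^{(t)}$, and a cyclic shift by $s$ within each block of positions for $M^s$. We write $J\theta=\sum_a\theta_aJ_a$ and $(J^*G)_a=\langle J_a,G\rangle$.

We draw $m=\rho d$ independent sequences $(p_s,X_s)$, ignoring rounding. Let $\hat{\mathcal L}$ be their average loss and $\mathcal L$ the expected loss on a new sequence. Training is gradient flow,
$$\dot W=-d\,\nabla\hat{\mathcal L}(W),\qquad W(0)=B\theta_0+Z .$$
The factor $d$ only sets the unit of time. The entries of $Z$ are independent $\mathcal N(0,\varsigma^2/d)$ variables with $\varsigma\ge0$ fixed, so $\theta_0=0$ is a standard random initialization.

## 3 Learning Dynamics on Finite Data

### 3.1 Circuits and Memory

We attach to each pattern $p$ a **memory** $\Delta_p$ of the same shape as $X^\top WX$. The **reduced dynamics** are
$$\dot\theta=-\mathbb E_p[J^*G_p],\qquad \dot\Delta_p=-\frac1\rho\,G_p,\qquad G_p=\nabla\ell_p(J\theta+\Delta_p), \tag{2}$$
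started from $\theta_0$ and $\Delta_p=0$. They define two loss curves,
$$\mathcal L_{\rm train}=\mathbb E_p\,\ell_p(J\theta+\Delta_p),\qquad \mathcal L_{\rm test}=\mathbb E_p\,\ell_p(J\theta).$$
System (2) is the gradient flow of $\mathcal L_{\rm train}\ge0$ in the metric $|\theta|^2+\rho\,\mathbb E_p\|\Delta_p\|^2$, so it exists for all time. For $\rho=\infty$ the memory vanishes, and we obtain the population flow on the IMIR, denoted $\theta^\infty(t)$.

**Theorem 1 (Finite-Sample Dynamics).** *Fix the task, $L$, $H$, $\theta_0$, $\rho\in(0,\infty)$ and $t_{\max}$. As $d\to\infty$, uniformly over $t\le t_{\max}$,*
$$\Big\|W(t)-W(0)-\sum_{s=1}^mX_s\,\Delta_{p_s}(t)\,X_s^\top\Big\|=O_{\mathbb P}(1),$$
*and the three differences*
$$\theta(W(t))-\theta(t),\qquad \hat{\mathcal L}(W(t))-\mathcal L_{\rm train}(t),\qquad \mathcal L(W(t))-\mathcal L_{\rm test}(t)$$
*are $O_{\mathbb P}(d^{-1/2})$. The component of $W(t)-W(0)$ orthogonal to the IMIR has squared norm $d\,(\rho\,\mathbb E_p\|\Delta_p(t)\|^2+o_{\mathbb P}(1))$.*

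*Proof sketch.* A sequence feels its own gradient in full, which produces $\Delta_p$. It feels each other sequence only weakly, and these contributions average to a point of the IMIR. Two applications of Grönwall's inequality control the error, first in total and then for each sequence. The proof is in Appendix A.

Replacing a high-dimensional Gram matrix by a low-rank part plus the identity goes back to El Karoui [14]. Splitting weights into signal and per-sample noise is standard in work on benign overfitting [15]. Here the low-rank part is exactly the IMIR, and the splitting closes the dynamics of a deep softmax network.

**The circuit is the trace of the memory.** Integrating (2) gives
$$\theta(t)-\theta_0=\rho\;\mathbb E_p[J^*\Delta_p(t)]. \tag{3}$$
Each circuit coordinate is therefore $m/d$ times the sum of a diagonal, or shifted diagonal, of what the model has stored about an average sequence.

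### 3.2 The Cost of Reusing Data

The model has order $d^2$ parameters, and the dimension of the IMIR does not depend on $d$. The relevant number of sequences lies between these two scales.

**Corollary 1 (Fitting Before Learning).** *Let $\theta_0=0$. There is a constant $C$, depending only on the task, $L$ and $H$, such that for all $\rho\in(0,\infty)$ and $t>0$,*
$$\mathcal L_{\rm train}(t)\le\frac{C\rho}{t},\qquad \mathcal L_{\rm test}(t)\ge\log V-C\rho\,\log\frac{\log V}{\mathcal L_{\rm train}(t)}.$$
*As $\rho\to\infty$, $\theta\to\theta^\infty$ uniformly on bounded time intervals.*

*Proof.* Write $F=\mathcal L_{\rm train}$ and $\bar G^2=\mathbb E_p\|G_p\|^2$, so that $-\dot F\ge\bar G^2/\rho$. The block of $G_p$ that reads the output directly from the last input is $(\text{prediction}-\text{target})\,\xi_N^\top$. Its norm is at least $1-e^{-\ell_p}$. Since $F\le\log V$, each $\ell_p$ with $\mathbb P(p)>0$ is at most $\log V/\mathbb P(p)$, and hence $\bar G\ge cF$.

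It follows that $-\dot F\ge c^2F^2/\rho$, which gives the first bound. Also $|\dot\theta|\le C\bar G\le C'\rho\,(-\dot F/F)$. Integrating and using (1) gives the second. The last claim is continuous dependence of (2) on $1/\rho$. ∎

For every task, then, the test loss cannot improve by a constant until the training loss is exponentially small in $d/m$. This obstruction disappears if each sequence is used once.

**Proposition 1 (A Single Pass).** *Fix any $\rho>0$ and $t>0$. Starting from $W(0)$, take one SGD step of size $td/m$ on each training sequence in turn. The final weights have test loss $\mathbb E_p\,\ell_p(J\theta^\infty(t))+O_{\mathbb P}(d^{-1/2})$.*

The proof is in Appendix A.4. Separations in this direction are known in stochastic convex optimization [16].

## 4 Understanding Delayed Generalization

### 4.1 The Induction Head on Finite Data

Consider associative recall with $L=2$, $H=1$, $k=2$ and $\theta_0=0$. The context has odd length $N$. It consists of pairs of distinct tokens, followed by a one-token query block that repeats the first token of a pair. The target is the second token of that pair. The vocabulary size is $V=\lceil\nu N\rceil$ for a fixed $\nu>1$.

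Following [2, Assumption 8], the query in the training distribution refers to the last pair. The random offsets hide this fact from the position embeddings, and we will show that the learned circuit also works for other pairs. Define
$$T=\frac{(2\pi)^{1/4}}{\sqrt{1-1/\nu}}\;N^{3/2},\qquad \Phi(\tau)=\tau+\frac{\rho}{2V}\big(e^{2\tau/\rho}-1\big),$$
with $\Phi(\tau)=\tau(1+1/V)$ when $\rho=\infty$. The next theorem concerns (2). By Theorem 1, it describes the Transformer when $d\to\infty$ first and $N\to\infty$ second.

**Theorem 2 (Delay Law).** *Fix $\epsilon>0$ and $\delta\in(0,1)$. As $N\to\infty$, uniformly over $\rho\in[N^{1+\epsilon},\infty]$, there is $T_*=(1+o(1))T$ with the following properties.*

1. *There is an increasing time change $t(\tau)=(1+o(1))\Phi(\tau)$, for $0\le\tau\le T_*$, along which*
$$\mathcal L_{\rm test}=\log V+o(1),\qquad \mathcal L_{\rm train}=\log\!\big(1+(1+o(1))\,Ve^{-2\tau/\rho}\big).$$
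2. *The first time at which $\mathcal L_{\rm test}\le\delta$ is*
$$t_{\rm ICL}=(1+o(1))\Big[T_*+\frac{\rho}{2V}\big(e^{2T_*/\rho}-1\big)\Big].$$
3. *At time $t_{\rm ICL}$, the test loss is at most $\delta+o(1)$ for a query that refers to any pair beyond position $\sqrt N$.*

*Proof sketch.* Measure time by the accumulated prediction error $\tau$, a device also used in [8]. Memory adds $2\tau/\rho$ to the training margin and has a negligible effect on attention. Three coordinates determine the test margin: previous-token attention $\alpha$, token matching $\beta$ and readout $\gamma$. On the plateau,
$$\gamma\approx\frac{(1-1/\nu)\,\tau}{N},\qquad \alpha\approx\frac{\beta^2}{2},\qquad \frac{d\beta}{d\tau}\approx\frac{\gamma\,e^{\alpha}}{N^2}.$$
This system blows up at $\tau=T$. Other coordinates move on the same time scale, and we control them through their signs. Converting $\tau$ back to training time gives $\Phi$. The proof is in Appendix B.

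### 4.2 The Role of Dataset Size

**Corollary 2 (Critical Dataset Size).** *Let $m=\lambda m_c$, where*
$$m_c=\frac{2(2\pi)^{1/4}}{\sqrt{1-1/\nu}}\cdot\frac{d\,N^{3/2}}{\log N}.$$

- *For fixed $\lambda>1$, $t_{\rm ICL}=(1+o(1))T$, as with infinite data. The training loss at the end of the plateau is $(1-1/\lambda+o(1))\log V$.*
- *For fixed $\lambda<1$, the training loss is $o(1)$ by time $(\lambda+o(1))T$. The test loss stays at $\log V+o(1)$ until $(1-o(1))\,t_{\rm ICL}$, and $t_{\rm ICL}=T\,N^{1/\lambda-1+o(1)}$.*
- *If $\lambda\to0$ and $m\ge dN^{1+\epsilon}$, then $\log t_{\rm ICL}=(2+o(1))\,Td/m$.*

*Proof.* Here $\rho=2\lambda T/\log N$, so $e^{2T_*/\rho}=N^{(1+o(1))/\lambda}$. Substitute this into Theorem 2. For the fitting time in the second case, choose $\tau$ with $Ve^{-2\tau/\rho}=(\log N)^{-1/2}$. Then $\tau$ and $\Phi(\tau)$ are both $(\lambda+o(1))T$. ∎

**Starvation needs no common tokens.** In [1], memorized associations between common tokens suppress the gradient of the induction head, and there is no suppression when all tokens are rare. On a finite training set, the sequences themselves are memorized and cause the same suppression.

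**Starvation changes only the clock.** In the range of Theorem 2, the induction head forms at accumulated error $(1+o(1))T$ whatever the dataset size. Memorization determines how long it takes to accumulate that much error, so the model groks without weight decay. By Proposition 1, one pass over the same sequences learns the task with $t=(1+o(1))T$, for every $\rho>0$.

## 5 Conclusion and Future Work

On finite data, the IMIR acquires one memory variable per pattern. The enlarged system gives exact limiting training and test curves, and it yields a sharp threshold and a delay law for the induction head. Two extensions remain open.

**Joint Limits.** We send $d\to\infty$ before $N\to\infty$. Our constants do not show that $d$ polynomial in $N$ suffices.

**Richer Data.** Theorem 1 excludes common tokens. Theorem 2 assumes a fixed query location during training and $\rho\ge N^{1+\epsilon}$. For much smaller $\rho$, memory may alter the attention patterns themselves, and we do not know whether the induction head still forms. System (2) remains valid in that range.

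## Appendix A. Proof of Theorem 1

We use a standard consequence of the Marcinkiewicz–Zygmund inequality: for independent centered $Y_i$ and $r\ge2$,
$$\Big\|\sum_iY_i\Big\|_{L^r}^2\le C_r\sum_i\|Y_i\|_{L^r}^2 .$$

### A.1 Moments of the Embeddings

**Means.** Columns of $X$ are centered, and distinct columns are independent unless they are positions in the same block. A token column has second moment $I^{(t)}/d$. Positions $i,i'$ of one block have cross moment $M^{i'-i}/d$. Hence, for deterministic $G$ and $W$,
$$\mathbb E[XGX^\top]=\tfrac1dBJ^*G,\qquad \mathbb E[X^\top WX]=J\theta(W), \tag{4}$$
the second identity being the adjoint of the first.

**Variances.** For deterministic $W$,
$$\mathbb E\|X^\top WX-J\theta(W)\|^2\le C\|W\|^2/d^2 . \tag{5}$$
For two independent columns this follows from their second moments. For a token paired with itself it is the variance of a Gaussian quadratic form. For two positions of one block, the entry is $\frac2d\sum_{j,l}u_j^\top W'_{jl}u_l$, with independent uniform unit vectors $u_j\in\mathbb R^2$ and $\|W'\|\le\|W\|$. Terms belonging to different unordered pairs $\{j,l\}$ are uncorrelated, which gives (5).

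**Interactions between sequences.** Every entry of $X^\top X-I$, of $X^\top B_aX-J_a$, and of $X_s^\top X_{s'}$ with $s\ne s'$ is a sum of $O(d)$ independent centered terms of $L^r$ norm $O(1/d)$. Each entry thus has $L^r$ norm $O(d^{-1/2})$ for every fixed $r$. Define
$$K_{ss'}G=(X_s^\top X_{s'})\,G\,(X_{s'}^\top X_s),\qquad \kappa_s=\sum_{s'\ne s}\|K_{ss'}\|_{\rm op}^2 .$$
Both $\kappa_s$ and $\|K_{ss'}\|_{\rm op}$, for $s\ne s'$, have $L^r$ norm $O(1/d)$. Since $m=O(d)$, Markov's inequality and a union bound give
$$\sum_s\kappa_s=O_{\mathbb P}(1),\qquad \max_s\kappa_s=o_{\mathbb P}(1),\qquad \max_s\|K_{ss}-\mathrm{Id}\|_{\rm op}=o_{\mathbb P}(1). \tag{6}$$
The block operator $K=(K_{ss'})$ has norm at most $\max_s\|K_{ss}\|_{\rm op}+(\sum_s\kappa_s)^{1/2}=O_{\mathbb P}(1)$. Therefore, simultaneously for all $(G_s)$,
$$\Big\|\sum_sX_sG_sX_s^\top\Big\|^2=\sum_{s,s'}\langle G_s,K_{ss'}G_{s'}\rangle\le O_{\mathbb P}(1)\sum_s\|G_s\|^2 . \tag{7}$$

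### A.2 The Approximate Trajectory

Let $U_p=J\theta+\Delta_p$ and
$$\tilde W=W(0)+\sum_sX_s\Delta_{p_s}X_s^\top,\qquad E_s=X_s^\top\tilde WX_s-U_{p_s}.$$
Then
$$X_s^\top\tilde WX_s=X_s^\top W(0)X_s+K_{ss}\Delta_{p_s}+\sum_{s'\ne s}K_{ss'}\Delta_{p_{s'}} .$$
Up to $O(d^{-1/2})$ in $L^4$, the first two terms are $J\theta_0$ and $\Delta_{p_s}$.

Given $X_s$, the last sum has independent terms. Each has $L^4$ norm $O(1/d)$, so the sum is within $O(\sqrt m/d)$ of its conditional mean. By (4) and (3), that mean is $\frac{m-1}{m}X_s^\top B(\theta-\theta_0)X_s$, which is $J(\theta-\theta_0)+O(d^{-1/2})$ in $L^4$.

Thus $E_s$ has $L^4$ norm $O(d^{-1/2})$. By (3), $E_s$ is an affine function of the memories, and the estimate holds for any fixed value of them. The memories stay in a bounded set of fixed dimension, so the estimate also holds with $\sup_{t\le t_{\max}}$ inside the norm. Consequently,
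$$\sum_s\sup_t\|E_s\|^2=O_{\mathbb P}(1),\qquad \max_s\sup_t\|E_s\|=o_{\mathbb P}(1). \tag{8}$$

### A.3 Stability

Let $Y_s=X_s^\top WX_s-U_{p_s}$ and $R_s=\nabla\ell_{p_s}(U_{p_s}+Y_s)-G_{p_s}$. Stop the flow when $\max_s\|Y_s\|$ first reaches $1$. Until then, smoothness gives $\|R_s\|\le\Lambda\|Y_s\|$ with $\Lambda$ independent of $d$. The equations for $W$ and $\tilde W$ give
$$W-\tilde W=-\frac1\rho\int_0^t\sum_sX_sR_sX_s^\top,\qquad Y_s=E_s-\frac1\rho\int_0^t\sum_{s'}K_{ss'}R_{s'}. \tag{9}$$
Since $\|K\|_{\rm op}=O_{\mathbb P}(1)$, Grönwall's inequality and (8) yield $\sup_t\sum_s\|Y_s\|^2=O_{\mathbb P}(1)$.

Now separate the term $s'=s$ in (9) and apply Cauchy–Schwarz to the rest. With probability tending to one, for all $s$,
$$\|Y_s(t)\|\le\|E_s(t)\|+O_{\mathbb P}(1)\sqrt{\kappa_s}+\frac{2\Lambda}{\rho}\int_0^t\|Y_s\| .$$
By (6), (8) and Grönwall's inequality again, $\max_s\sup_t\|Y_s\|=o_{\mathbb P}(1)$. So with probability tending to one the flow is not stopped before $t_{\max}$.

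We can now read off the claims of the theorem.

- **Weights.** By (7) and (9), $\|W-\tilde W\|=O_{\mathbb P}(1)$. By (7), also $\|W\|=O_{\mathbb P}(\sqrt d)$.
- **Coordinates.** Both $\theta(W-\tilde W)$ and $\theta(Z)$ are $O_{\mathbb P}(d^{-1/2})$. The sum $\frac1d\sum_s\langle\Delta_{p_s},X_s^\top B_aX_s\rangle$ has independent terms, variance $O(1/d)$, and mean $(\theta-\theta_0)_a$ by (3). It is linear in the memories, so the estimate is uniform in $t$.
- **Training loss.** The errors $Y_s$ change it by at most $\frac Cm\sum_s\|Y_s\|=O_{\mathbb P}(d^{-1/2})$. The empirical pattern frequencies are accurate to the same order.
- **Test loss.** By smoothness and (1), $|\ell_p(U)-\ell_p(J\theta(t))|\le C\|U-J\theta(t)\|$ for every $U$. Apply this to $U=X^\top WX$ for a new frame $X$, and use (5).
- **Distance from the IMIR.** By (7) and the expansion in A.2,
$$\|\tilde W-W(0)\|^2=\sum_s\langle\Delta_{p_s},\Delta_{p_s}+J(\theta-\theta_0)\rangle+o_{\mathbb P}(d).$$
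By (3) this is $d\,(\rho\,\mathbb E_p\|\Delta_p\|^2+|\theta-\theta_0|^2+o_{\mathbb P}(1))$. The projection onto the IMIR accounts for $d\,(|\theta-\theta_0|^2+o_{\mathbb P}(1))$. ∎

### A.4 Proof of Proposition 1

Let $W_s$ be the weights after $s$ steps. Put $U_s=J\theta^\infty((s-1)t/m)$, $G_s=\nabla\ell_{p_s}(U_s)$ and
$$\tilde W_s=W(0)-\frac t\rho\sum_{s'\le s}X_{s'}G_{s'}X_{s'}^\top .$$
Define $E_s=X_s^\top\tilde W_{s-1}X_s-U_s$ and $Y_s=X_s^\top W_{s-1}X_s-U_s$.

The calculation in A.2 gives (8) again. The term $K_{ss}$ is now absent, and the conditional mean is a Riemann sum for the population flow, with error $O(1/m)$. As long as all earlier $Y_{s'}$ have norm at most $1$, Cauchy–Schwarz gives
$$\|Y_s\|^2\le2\|E_s\|^2+C\kappa_s\sum_{s'<s}\|Y_{s'}\|^2 .$$
By induction, the partial sums of $\|Y_s\|^2$ are at most $2e^{C\sum\kappa_s}\sum_s\|E_s\|^2=O_{\mathbb P}(1)$. Substituting back gives $\max_s\|Y_s\|=o_{\mathbb P}(1)$, so the condition persists. The arguments for weights, coordinates and test loss in A.3 now apply to $W_m$ and $\theta^\infty(t)$. ∎

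## Appendix B. Proof of Theorem 2

We assume a list of bounds up to a stopping time, compute the forward and backward passes under them, and show that none can fail before the induction head forms.

Constants $c,C$ and $O(\cdot)$ depend only on $\nu,\epsilon,\delta$, while $\tilde O(\cdot)$ also hides powers of $\log N$. We may assume $\epsilon\le1/2$. Put $\eta=N^{-\epsilon/2}$. Then $N/\rho\le\eta^2$, $N^{-1/2}\le\eta^2$, and $\tilde O(\eta^2)=o(\eta)$.

### B.1 Setup

Name the tokens so that $x_j=j$ for $j<N$. Put $q=N-2$ and $y=N-1$. The query is $x_N=q$ and the target is $y$. There is a single pattern, so we drop the index $p$.

**First layer.** The score from $i$ to $j\le i$ is
$$\sigma_t\mathbf 1[x_i=x_j]+\sigma_p\mathbf 1[i=j]+\alpha\mathbf 1[i\text{ even},\,j=i-1]+\xi_i^\top\Delta^{(1)}\xi_j .$$
Let $A$ be the attention matrix, $\bar\xi_i=\sum_jA_{ij}\xi_j$, and $f=A_{yq}$.

**Second layer.** Only the last position's attention matters. Its score at $j$ is $(\xi_N,\bar\xi_N)^\top U^{(2)}(\xi_j,\bar\xi_j)$, where $U^{(2)}=J\theta^{(2)}+\Delta^{(2)}$. Let $a_j$ be the attention weights and $a=a_y$. Each of the twelve coordinates of $\theta^{(2)}$ multiplies a feature of $j$.

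- Six *direct* coordinates use $\xi_N$ on the query side. One of them is $\beta$, with feature $A_{jq}+A_{jN}$. The other five have features $\mathbf 1[x_j=q]$, $\mathbf 1[j=N]$, $A_{jN}$, $0$ and $0$, all nonnegative and supported on $\{q,N\}$.
- Six *indirect* coordinates use $\bar\xi_N$. Their features lie in $[0,\,2\max_lA_{Nl}]$. One of them, $\zeta$, has feature $A_{Nj'}$, where $j'$ is the other position in the block of $j$. This feature is $0$ for $j=N$.

**Output.** The four slots $S\in\{0,1,2,21\}$ contain $h^S=\sum_jw^S_j\xi_j$, where
$$w^0_j=\mathbf 1[j=N],\qquad w^1_j=A_{Nj},\qquad w^2_j=a_j,\qquad w^{21}_j=\sum_ia_iA_{ij}.$$
The logits are $o_x=\sum_Se_x^\top(\gamma_SI+\Delta^S)h^S$. We write $\gamma=\gamma_2$ and $z=\gamma a$.

**The clock.** Let $\mu=o_y-\log\sum_{x\ne y}e^{o_x}$ be the margin, so that the loss is $\log(1+e^{-\mu})$. Define $\tau$ by $dt/d\tau=1+e^\mu$, and let primes denote $d/d\tau$. Then (2) becomes
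$$\theta'=\partial_\theta\mu,\qquad \Delta'=\rho^{-1}\partial_\Delta\mu .$$
We have $\partial_o\mu=g:=e_y-P$, where $P$ is the softmax of the logits over $x\ne y$. In particular,
$$\Delta^S(\tau)=\rho^{-1}\int_0^\tau g\,(h^S)^\top . \tag{10}$$

**The stopping time.** The following inequalities are strict at $\tau=0$:
$$\begin{gathered}
\tau\le2T,\qquad |\gamma_S|\le\sqrt N\log N\ \ (S\ne0),\qquad \|\theta^{(2)}\|_\infty\le\log^2N,\\
\sigma_t,\sigma_p\le1,\qquad \alpha\ge-1,\qquad \beta\ge-\eta,\qquad a\le\eta,\qquad a_q,a_N\le2/N,\\
\|\Delta^{(1)}\|,\|\Delta^{(2)}\|\le\eta,\qquad \max_xP_x\le2/V.
\end{gathered} \tag{H}$$
Let $\tau_1$ be the first time at which one of them is an equality or $z=\log(2V/\delta)$. All estimates below hold on $[0,\tau_1]$.

### B.2 Forward Pass

Row $i$ of the first layer has at least $i-2$ scores of size $O(\eta)$. Every score not involving $\alpha$ is at most $2+O(\eta)$. Hence $A_{ij}=O(1/i)$ unless $i$ is even and $j=i-1$, and every column of $A$ sums to $O(\log N)$. Moreover,
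$$f=(1+O(\eta))\frac{e^\alpha}{e^\alpha+N}\ge\frac cN,\qquad A_{ij}=O(Nf/i)\quad\text{for all }j\le i. \tag{11}$$
In the last row, $A_{Nj}=(1+O(\eta))/N$ for $j\notin\{q,N\}$, and $A_{Nq}=(1+O(\eta))e^{\sigma_t}/N$.

Indirect features are therefore $O(1/N)$. The second-layer score is $O(\eta)$ at $j<q$ and $\beta f+O(\eta)$ at $y$. Since $a+a_q+a_N=O(\eta)$,
$$a_j=\frac{1+O(\eta)}N\quad(j<q),\qquad a=(1+O(\eta))\frac{e^{\beta f}}N\ge\frac{1-O(\eta)}N. \tag{12}$$

For $S\ne0$, it follows that all coordinates of $h^S$ are $\tilde O(a)$, and that $h^S_x=\tilde O(1/N)$ for tokens $x\notin\{q,y\}$. At the two remaining tokens,
$$h^1_q,h^2_q=O(1/N),\quad h^{21}_q=O(a),\quad h^1_y=\tfrac{1+O(\eta)}N,\quad h^2_y=a,\quad h^{21}_y=O(a/N).$$
By (10), memory contributes an amount in $[-O(T/(\rho V)),\,0]$ to each incorrect logit. So $o_x=\tilde O(N^{-1/2})$ for $x\notin\{q,y\}$. As $P_q\le2/V$, each such token has $P_x=(1+O(\eta))/V$.

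### B.3 Backward Pass

**Output.** From $\gamma_S'=h^S_y-\sum_xP_xh^S_x$ we obtain
$$\gamma'=a-\frac{1+O(\eta)}V,\qquad \gamma_1'=\frac1N-\frac{1+O(\eta)}V,\qquad \gamma_{21}'=-\frac{1+O(\eta)}V,\qquad \gamma_0'\le0 .$$
Because $\nu>1$, this implies
$$ca\le\gamma'\le a,\qquad 0\le\gamma_1\le C\gamma,\qquad -C\gamma\le\gamma_{21}\le0,\qquad \gamma_0\le0. \tag{13}$$
These signs give $o_q\le\tilde O(N^{-1/2})$, and so $P_q\le(1+O(\eta))/V$. By (12), we also have $\gamma/N\le(1+O(\eta))z$.

For $S\ne0$, define
$$b^S_j=\frac{\partial\mu}{\partial w^S_j}+\frac{\gamma_S}V=\gamma_S\Big(g_{x_j}+\frac1V\Big)+g^\top\Delta^S\xi_j .$$
The added constant does not affect attention gradients, since each $w^S$ sums to one. By (10) and (13), the last term is $\tilde O(\rho^{-1}\int a)=\tilde O(\gamma/\rho)=O(\eta\gamma/N)$. Hence
$$b^S_j=\begin{cases}O(\eta\gamma/N),&j<q,\\ \gamma_S(1/V-P_q)+O(\eta\gamma/N),&j\in\{q,N\},\\ \gamma_S+O(\gamma/N),&j=y.\end{cases} \tag{14}$$

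**Second layer.** The derivative of $\mu$ in the score at $j$ is
$$\Gamma_j=a_j\Big(D_j-\sum_la_lD_l\Big),\qquad D_j=b^2_j+\sum_lA_{jl}b^{21}_l .$$
By (14), $D_j=O(\eta\gamma/N)$ for $j<q$, and $D_y=\gamma+O(\gamma/N)$. Both $D_q$ and $D_N$ are $O(\gamma/N)$. Since $\gamma_{21}\le0$, they are also at most $\gamma/V+O(\eta\gamma/N)$. The average $\sum_la_lD_l$ equals $(1+O(\eta))z$, which is at least this upper bound because $\nu>1$. Therefore
$$\Gamma_y=(1+O(\eta))z,\qquad \Gamma_j=-(1+O(\eta))\frac zN\ \ (j<q),\qquad -\frac{Cz}N\le\Gamma_q,\Gamma_N\le0 .$$
Summing against the features gives
$$\beta'=(1+O(\eta))\,zf,\qquad \zeta'=\frac zN\big(e^{\sigma_t}-1+O(\eta)\big). \tag{15}$$
Thus $\beta$ is nondecreasing and $z/N=O(\beta')$. Each of the other eleven coordinates has derivative $O(z/N)$, so it is $O(\beta)$. The five other direct coordinates are nonpositive. The scores at $q$ and $N$ are therefore at most $O(\eta)$, and $a_q,a_N\le(1+O(\eta))/N$.

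**First layer.** Up to a constant in each row, $\partial\mu/\partial A_{ij}$ equals
$$D_{ij}=a_ib^{21}_j+\Gamma_i\psi_j+\mathbf 1[i=N]\,(b^1_j+\chi_j).$$
The terms passing through second-layer keys and queries are
$$\psi_j=(\xi_N,\bar\xi_N)^\top U^{(2)}(0,\xi_j),\qquad \chi_j=\sum_i\Gamma_i\,(0,\xi_j)^\top U^{(2)}(\xi_i,\bar\xi_i).$$
We have $\psi_j=\beta\mathbf 1[j=q]+O(\eta)$ for $j<N$, and $\psi_N=\tilde O(1)$.

In $\chi_j$, memory contributes $O(\eta z)$. The circuit terms with $i\ne y$ contribute $\tilde O(z/N)$, by the column sums of $A$. For $i=y$, the features involving $\bar\xi_y$ are $O(f)$, and $O(1/N)$ when $j<q$. Those involving $\xi_y$ vanish for $j\ne y$, except for the feature of $\zeta$ at $j=q$. So $\chi_j=O(\eta z)$ for $j<q$, $\chi_y=\tilde O(z)$, and
$$\chi_j=\zeta\,\Gamma_y\mathbf 1[j=q]+\tilde O(zf)+O(\eta z)\qquad(j\in\{q,N\}).$$

The derivative of $\mu$ in a first-layer score is $\Gamma_{ij}=A_{ij}(D_{ij}-\bar D_i)$, where $\bar D_i=\sum_lA_{il}D_{il}$. We examine the rows in turn.

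- **Rows $i<q$.** Here $D_{ij}=O(\eta z/N)$.
- **Row $q$.** Here $D_{qj}=\tilde O(z/N)$.
- **Row $y$.** We have $D_{yj}=O(\eta z)$ for $j<q$, $D_{yq}=\beta z+\tilde O(\eta z)$, and $D_{yy}=a\gamma_{21}+O(\eta z)$. Thus $\bar D_y=\beta zf+\tilde O(\eta z)$. The signs of $\beta$ and $\gamma_{21}$ give $D_{yy}-\bar D_y\le\tilde O(\eta z)$.
- **Row $N$.** We have $D_{Nj}=O(\eta z)$ for $j<q$, $D_{Ny}=\gamma_1+\tilde O(z)$, and $D_{Nq},D_{NN}=\tilde O(z)$. Thus $\bar D_N=\gamma_1/N+O(\eta z)$. For $j\in\{q,N\}$, (14) gives $D_{Nj}\le\gamma_1/V+\chi_j+O(\eta z)$, and so $D_{Nj}-\bar D_N\le\chi_j+O(\eta z)$.

In particular, $\sum_{ij}|\Gamma_{ij}|=\tilde O(z)$. The three coordinates satisfy $\alpha'=\sum_{i\text{ even}}\Gamma_{i,i-1}$, $\sigma_p'=\sum_i\Gamma_{ii}$ and $\sigma_t'=\sigma_p'+\Gamma_{Nq}$. Using (11), $A_{ii}=O(1/i)$ and (15), we conclude that
$$\alpha'=\big(\beta(1-f)+\tilde O(\eta)\big)\beta',\qquad \sigma_p'\le\tilde O(\eta)\beta',\qquad \sigma_t'\le\frac{Cz}N\,\zeta_++\tilde O(\eta)\beta', \tag{16}$$
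where $\zeta_+=\max(\zeta,0)$.

### B.4 Closing the Bounds

Since $\beta\le\log^2N$, integrating (16) gives $\alpha=\int\beta(1-f)\,d\beta+\tilde O(\eta)$. In particular $\alpha\ge-o(1)$. By (11)–(13), $f$, $a$ and $z$ are nondecreasing up to a factor $1+\tilde O(\eta)$.

If $f\le1/2$ at some time, then $f\le3/5$ at all earlier times. Hence $\alpha\ge\beta^2/5-o(1)$, and (11) gives $Nf\ge ce^{\beta^2/5}$. If instead $f>1/2$, then (12) gives $\beta\le2\log N+o(1)$. In both cases,
$$\beta=O(\log N),\qquad \frac1{Nf}\le Ce^{-\beta^2/5}+\frac2N. \tag{17}$$
Together with (15), this shows that
$$Q(\tau):=\frac1N\int_0^\tau z=(1+O(\eta))\int\frac{d\beta}{Nf}=O(1). \tag{18}$$
Four bounds follow.

- All second-layer coordinates are $O(\beta)=O(\log N)$.
- By (13), $\gamma^2\le2NQ$. So $\gamma_S=O(\sqrt N)$ for $S\ne0$.
- The absolute score gradients sum to $\tilde O(z)$. So $\|\Delta^{(1)}\|+\|\Delta^{(2)}\|=\tilde O(NQ/\rho)=\tilde O(\eta^2)$.
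- By (16), $\sigma_p\le\tilde O(\eta)$. By (15) and (16), the function $u=(\sigma_t)_++\zeta_+$ satisfies $u'\le CuQ'+\tilde O(\eta)\beta'$ almost everywhere. Grönwall's inequality and (18) give $u=\tilde O(\eta)$.

Every inequality in (H) is now strict, except possibly $\tau\le2T$ and $a\le\eta$.

**The plateau.** Fix $\beta_0\ge1$. While $\beta\le\beta_0$, the coordinate $\alpha$ is bounded, so $f=o(1)$. Therefore $\alpha=\beta^2/2+o(1)$ and
$$Nf=(1+o(1))e^{\beta^2/2},\qquad Na=1+o(1),\qquad \gamma=(1+o(1))\frac{(1-1/\nu)\,\tau}N .$$
Evaluating both expressions for $Q$ in (18), and using $(1-1/\nu)T^2/(2N^3)=\sqrt{\pi/2}$, gives
$$\sqrt{\frac\pi2}\,\Big(\frac\tau T\Big)^2=(1+o(1))\int_0^\beta e^{-v^2/2}\,dv. \tag{19}$$
In this phase $\tau\le(1+o(1))T$, $a<\eta$ and $z=O(N^{-1/2})$, so the process does not stop. Hence $\beta$ reaches $\beta_0$ at some time $\tau_0<\tau_1$.

**Leaving the plateau.** After $\tau_0$ we have $\gamma\ge c\sqrt N$, with $c$ independent of $\beta_0$. Therefore $a=z/\gamma=\tilde O(N^{-1/2})<\eta$, and $z\ge cN^{-1/2}$. By (15) and (17),
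$$\tau_1-\tau_0\le CN^{3/2}\int_{\beta_0}^{\beta(\tau_1)}\frac{d\beta}{Nf}\le CT\Big(\int_{\beta_0}^\infty e^{-v^2/5}\,dv+o(1)\Big).$$
For large $\beta_0$ this gives $\tau_1<2T$. All of (H) is then strict at $\tau_1$, so $z(\tau_1)=\log(2V/\delta)$.

Let $T_*$ be the first time at which $z=(\log N)^{-1/2}$. It lies in $[\tau_0,\tau_1]$. Letting $N\to\infty$ and then $\beta_0\to\infty$ in (19) and in the last display shows that $T_*=(1+o(1))T$.

### B.5 Losses and Training Time

By (10) and $|\xi_N|^2=2$, the memory $\Delta^0$ adds exactly $2\tau/\rho$ to $o_y$. The other output memories add $\tilde O(\gamma/\rho)=o(1)$. The circuit contributes $z+o(1)$, and B.2–B.3 give $\sum_{x\ne y}e^{o_x}=(1+o(1))V$.

Setting $\Delta=0$ multiplies each $A_{ij}$ by $1+O(\eta)$, and hence each $a_j$ by $1+\tilde O(\eta)$. As $z=O(\log N)$, the training and test margins are
$$\mu=z+\frac{2\tau}\rho-\log V+o(1),\qquad \mu_{\rm test}=z-\log V+o(1). \tag{20}$$

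**Part 1.** For $\tau\le T_*$ we have $z=o(1)$. Then (20) gives both losses, and $dt/d\tau=1+(1+o(1))e^{2\tau/\rho}/V$. Integrating gives $t=(1+o(1))\Phi(\tau)$.

**Part 2.** By (20), the test loss is below $\delta$ at $\tau_1$. So $t_{\rm ICL}$ corresponds to a time in $[T_*,\tau_1]$.

On this interval $z\ge\frac12(\log N)^{-1/2}$. Since $\gamma=O(\sqrt N)$, (12) forces $\beta f\ge\frac14\log N$, and (17) then gives $f\ge c$. By (15) and (17), the interval has length $O(\log^{3/2}N)$. Since $e^z\le2V/\delta$, it takes $O(e^{2T_*/\rho}\log^{3/2}N)$ training time. This is negligible compared with
$$\Phi(T_*)\ge\min\Big(T_*,\frac\rho{2V}\Big)e^{2T_*/\rho}\ge cN^\epsilon e^{2T_*/\rho}.$$

**Part 3.** Keep $\theta(t_{\rm ICL})$, set $\Delta=0$, and let the query refer to a pair $(\tilde q,\tilde y)$ with $\tilde q\ge\sqrt N$. Rows $i<N$ of the first layer do not depend on the query, and $A_{\tilde y\tilde q}\ge A_{yq}$ because row $\tilde y$ has no more competitors than row $y$.

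The feature of $\beta$ is $O(N^{-1/2})$ at every $j\ne\tilde y$. The other direct coordinates are nonpositive, and indirect features are $O(1/N)$. So the second-layer scores are at most $O(\eta)$ away from $\tilde y$, at least $-O(\eta)$ away from $\{\tilde q,N\}$, and at least $\beta f-\tilde O(\eta)$ at $\tilde y$.

Position $\tilde y$ therefore receives attention $\tilde a\ge(1-\tilde O(\eta))a$, and every other position receives $O(1/N)$. Slot $21$ puts weight $O(\tilde aN^{-1/2}+N^{-1}\log N)$ on $\tilde y$. By (13), the correct logit is at least $z-o(1)$ and every incorrect logit is at most $o(1)$. The margin is thus at least $\mu_{\rm test}-o(1)$, and the loss is at most $\delta+o(1)$. ∎
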